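# Shifted L-BFGS Systems in $k^2+4k$ Inner Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many vector inner products are needed to solve $(B+G)x=r$, where $B$ is a limited-memory BFGS matrix with $k$ pairs and $G$ is symmetric positive definite. Once the rank-one terms of $B$ are available, existing direct methods use at least $2k^2+3k$. We give a recursion that uses $k^2+4k$. We prove that this number cannot be lowered, even by one, for any shift that is not a low-rank modification of a multiple of the identity. Both results are instances of an exact count for symmetric linear systems that depends only on the inertia: a definite system must be measured completely, whereas about half of a system with balanced inertia can remain unknown.

## 1. Introduction

This paper finds the least number of vector inner products with which one can solve

$$(B_k+G)x=r, \tag{1}$$

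where $B_k$ is an $n\times n$ L-BFGS matrix with $k$ pairs and $G$ is symmetric positive definite.

Such systems occur in trust-region, regularized quasi-Newton and interior-point methods. Erway, Jain and Marcia [6] observe that they cannot be solved by inserting the shift between the two loops of Nocedal's recursion [12]. Extending [7], they apply the Sherman–Morrison formula to each of the $2k$ rank-one terms of $B_k$. They count $2k^2+5k+3$ inner products, and another $k^2+k$ to generate the terms. Their method remains in use [15].

The alternative is to apply the Woodbury formula once, to a compact representation [2, 4, 8]. Forming the $2k\times 2k$ capacitance matrix and its right-hand side takes $2k^2+3k$ inner products. For a scalar shift, most of these can be carried over between optimization steps. For a general $G$ that changes at every step, they must be recomputed.

Both approaches learn the whole capacitance matrix in order to find $2k$ coefficients. We ask how much of it is really needed. The answer is about half: **exactly $k^2+4k$ inner products are necessary and sufficient** (Theorems 1 and 5).

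The saving is possible because the capacitance matrix $K$ is indefinite, although (1) is positive definite. Each vector with $t^TKt=0$ reduces the order of the remaining problem by two at the price of one row. More generally, suppose that $K$ has order $m=p+q$, with $p$ eigenvalues of one sign and $q\le p$ of the other. We show that solving $Kc=b$ requires

$$N(p,q)=\frac{m(m+3)}2-q(p-1) \tag{2}$$

adaptively chosen linear measurements of $(K,b)$. This many suffice for quasi-definite matrices, and in a neighborhood of every nonsingular symmetric matrix (Theorems 2 and 4). Note that $m(m+3)/2$ is the number of independent entries of $(K,b)$, and that $N(k,k)=k^2+4k$.

The closest earlier lower bound known to us is due to Rabin [14]. He showed that a general system of order $m$ takes about $m^2/2$ adaptively chosen scalar products with its rows. The case $q=0$ of (2) gives a bound of this size for arbitrary linear measurements and definite matrices. Related models include two-party algebraic computation [10], vector-matrix-vector queries [16], and matrix-vector queries [1, 5]. To our knowledge, the dependence on inertia has not been observed before.

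Our recursion rests on the block antitriangular form of Mastronardi and Van Dooren [11], whose relation to null-space methods is described in [13]. What we add is that the form can be found, and used, without evaluating its trailing block. The lower bound uses transcendental inputs, a familiar device in algebraic complexity [3].

The paper has seven sections. Section 2 reviews L-BFGS matrices and fixes the rules for counting. Section 3 gives the recursion, and Section 4 bounds its divisors. Section 5 proves optimality. Section 6 considers the cost when only the pairs are given, and Section 7 concludes.

## 2. Limited-memory BFGS matrices

Let $B_0=\beta I$ with $\beta>0$, and let $(s_j,y_j)$, $j=1,\dots,k$, satisfy $y_j^Ts_j>0$. The BFGS updates are

$$B_j=B_{j-1}-u_{2j-1}u_{2j-1}^T+u_{2j}u_{2j}^T,\qquad 
u_{2j-1}=\frac{B_{j-1}s_j}{\sqrt{s_j^TB_{j-1}s_j}},\quad u_{2j}=\frac{y_j}{\sqrt{y_j^Ts_j}},$$

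and every $B_j$ is positive definite. Put

$$U=[u_1\ \cdots\ u_{2k}],\qquad J=\operatorname{diag}(-1,1,\dots,-1,1),\qquad C=\beta I+G .$$

Then $B_k+G=C+UJU^T$. By the Woodbury formula, the solution of (1) is

$$x=C^{-1}(r-Uc),\quad\text{where}\quad Kc=b,\quad K=J+U^TC^{-1}U,\quad b=U^TC^{-1}r. \tag{3}$$

Let $K_j$ be the leading $2j\times2j$ block of $K$, and let $E_j=\operatorname{span}\{e_1,\dots,e_{2j}\}$. The determinant lemma gives

$$(-1)^j\det K_j=\det(B_j+G)/\det C>0. \tag{4}$$

We call a vector $t$ *isotropic* if $t^TKt=0$. A subspace is isotropic if all its vectors are. We write $T^\perp=\{v: t^TKv=0 \text{ for all } t\in T\}$.

We count inner products as in [6], with $U$ already available. A *vector method* begins with $r$, the pairs and the columns of $U$ in storage. It may

- form linear combinations of stored vectors with known coefficients;
- multiply a stored vector by any function of $G$, such as $(G+\alpha I)^{-1}$;
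- compute the inner product of two stored vectors;
- do arbitrary computations with known scalars.

It returns a stored vector. Arithmetic is exact, and only inner products are charged. The method knows $\beta$ and $G$. It is also told, free of charge, all inner products among the pairs and $r$. Our recursion does not use this free information, but the lower bound allows it.

## 3. A recursion with $k^2+4k$ inner products

The first algorithm builds a $k$-dimensional isotropic subspace, one BFGS update at a time. It accesses $K$ only through values $v^TKv'$.

**Algorithm 3.1: Construction of an isotropic subspace**

```
for j = 1, ..., k
    v_1 ← e_{2j-1};  v_2 ← e_{2j}
    for l = 1, 2
        for i = 1, ..., j-1
            α ← t_i^T K v_l
            v_l ← v_l − (α/ρ_i) w_i
        end
    end
    A ← [v_1 v_2]^T K [v_1 v_2]                 (three values)
    choose a basis t_j, w_j of span{v_1, v_2} with t_j^T K t_j = 0
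    ρ_j ← t_j^T K w_j                           (computed from A)
end
```

**Lemma 1.** *If $(-1)^j\det K_j>0$ for $j=1,\dots,k$, then Algorithm 3.1 does not break down. After step $j$, the vectors $t_1,\dots,t_j,w_1,\dots,w_j$ form a basis of $E_j$, and for $i,l\le j$,*

$$t_l^TKt_i=0,\qquad t_l^TKw_i=0\ \ \text{if } l<i,\qquad t_i^TKw_i=\rho_i\ne0. \tag{5}$$

*Proof.* Assume the claim after step $j-1$. The $i$th pass of the inner loop makes $t_i^TKv_l=0$. By (5), it preserves the corresponding relations for $t_1,\dots,t_{i-1}$. Therefore, in the basis $t_1,\dots,t_{j-1},v_1,v_2,w_1,\dots,w_{j-1}$ of $E_j$, the form $K_j$ has the matrix

$$\begin{pmatrix}0&0&R\\0&A&*\\R^T&*&*\end{pmatrix},$$

where $R$ is lower triangular with diagonal $\rho_1,\dots,\rho_{j-1}$. Its determinant is $(-1)^{j-1}(\det R)^2\det A$, so $\det A<0$. Hence $\operatorname{span}\{v_1,v_2\}$ contains a nonzero isotropic vector $t_j$. Since $A$ is nonsingular, $t_j^TKw_j\neq0$ for every $w_j$ that completes $t_j$ to a basis of this plane. ∎

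The relations (5) are enough to solve the system. No further values $w_l^TKw_i$ are needed.

**Algorithm 3.2: Two loops to solve $Kc=b$**

```
c ← 0
for i = 1, ..., k
    c ← c + ( t_i^T (b − Kc) / ρ_i ) w_i
end
for i = k, ..., 1
    c ← c + ( w_i^T (b − Kc) / ρ_i ) t_i
end
```

**Theorem 1.** *Algorithms 3.1 and 3.2 solve (1) with $k^2+4k$ inner products, $2k+1$ solves with $C$, $k^2+O(k)$ vector updates, and $O(k^3)$ scalar operations. Each further right-hand side costs $2k$ inner products and one solve.*

*Proof.* Lemma 1 applies by (4). Step $i$ of the first loop of Algorithm 3.2 makes $t_i^T(b-Kc)=0$, and by (5) it preserves this equation for smaller indices. The second loop preserves all $k$ of these equations, because $t_l^TKt_i=0$. Its step $i$ makes $w_i^T(b-Kc)=0$ and preserves that equation for larger indices. At the end, $b-Kc$ is orthogonal to a basis, so $Kc=b$.

To implement Algorithm 3.1, store $\bar t_i=C^{-1}Ut_i$ and $\bar w_i=Uw_i$, and update $Uv_l$ together with $v_l$. Then

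$$t_i^TKv_l=t_i^TJv_l+\bar t_i^{\,T}(Uv_l)$$

costs one inner product of length $n$. After the inner loops, two solves give $C^{-1}Uv_1$ and $C^{-1}Uv_2$, and three inner products give $A$. The vectors $\bar t_j$ and $\bar w_j$ are combinations of vectors already computed. Step $j$ thus costs $2j+1$ inner products, two solves and $2j+O(1)$ updates. The total number of inner products is $k^2+2k$.

In the first loop of Algorithm 3.2, maintain $g=r-Uc$. Between the loops, compute $x=C^{-1}g$. In the second loop, maintain $x=C^{-1}(r-Uc)$. Then

$$t_i^T(b-Kc)=\bar t_i^{\,T}g-t_i^TJc,\qquad w_i^T(b-Kc)=\bar w_i^{\,T}x-w_i^TJc,$$

so each step costs one inner product and one update. By (3), the final $x$ solves (1). ∎

Table 1 compares the counts. The recursion in [6] uses $2k^2-2k+1$ vector updates, so that count is also halved to leading order.

| $k$ | 2 | 5 | 10 | 20 |
|---|---|---|---|---|
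| Recursion of [6], as counted there | 21 | 78 | 253 | 903 |
| Woodbury formula | 14 | 65 | 230 | 860 |
| Algorithms 3.1 and 3.2 | 12 | 45 | 140 | 480 |

*Table 1. Inner products needed to solve (1), given $U$.*

The same construction handles unbalanced inertia. A *measurement* of $(K,b)$ is the value of a linear functional of their entries.

**Theorem 2.** *Let $m=p+q$ with $p\ge q\geq0$. On the class of nonsingular symmetric $m\times m$ matrices with $(-1)^j\det K_j>0$ for $j=1,\dots,q$, the system $Kc=b$ can be solved with $N(p,q)$ measurements.*

*Proof.* Run $q$ steps of Algorithm 3.1. Apply its inner loop to each of $e_{2q+1},\dots,e_m$, and let $Z$ have the resulting $p-q$ vectors as columns. Then $t_i^TKZ=0$ for all $i$. Measure $Z^TKZ$, which is nonsingular by the determinant computation in Lemma 1. Run Algorithm 3.2 with $k=q$, inserting

$$c\leftarrow c+Z(Z^TKZ)^{-1}Z^T(b-Kc)$$

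between its loops. This step preserves $t_i^T(b-Kc)=0$, and the second loop preserves $Z^T(b-Kc)=0$. Hence $Kc=b$. The number of measurements is

$$(q^2+2q)+q(p-q)+\tfrac12(p-q)(p-q+1)+m=N(p,q).\qquad∎$$

The hypothesis holds, after a fixed permutation, for quasi-definite matrices, whose diagonal blocks of orders $p$ and $q$ are definite with opposite signs. After a fixed change of basis, it holds near any given nonsingular matrix of this inertia.

## 4. Stability

The stability analysis in [6] consists of bounding the divisors of the recursion away from zero. An orthogonal version of Algorithm 3.1 admits a comparable bound. Choose $t_j,w_j$ orthonormal, and replace the update of $v_l$ by the rotation

$$(w_i,\,v_l,\,\rho_i)\leftarrow\Big(\frac{\rho_iw_i+\alpha v_l}{\rho},\ \frac{\rho_iv_l-\alpha w_i}{\rho},\ \rho\Big),\qquad \rho=\sqrt{\rho_i^2+\alpha^2}.$$

At this point both $w_i$ and $v_l$ are $K$-orthogonal to $t_1,\dots,t_{i-1}$. The proof of Lemma 1 therefore still applies, and the basis it describes is now orthonormal. The numbers of inner products and solves do not change.

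**Theorem 3.** *Suppose that $G\succeq\theta I$ with $\theta>0$, that $y_j^Ts_j\ge\delta>0$ for all $j$, and that $\sum_j\|y_j\|_2^2\le\eta$. Throughout the orthogonal version,*

$$|\rho_i|\ \ge\ \frac{\theta}{\theta+\beta+2\eta/\delta}.$$

*Proof.* Let $U_j$ and $J_j$ be the parts of $U$ and $J$ that belong to the first $j$ updates. We have

$$U_jU_j^T=\beta I-B_j+2\sum_{i\le j}u_{2i}u_{2i}^T,\qquad K_j^{-1}=J_j-J_jU_j^T(B_j+G)^{-1}U_jJ_j .$$

The first identity gives $\|U_j\|_2^2\le\beta+2\eta/\delta$. The second then gives $\|K_j^{-1}\|_2\le1+(\beta+2\eta/\delta)/\theta$.

After step $j$, the matrix $K_j$ is orthogonally similar to $\left(\begin{smallmatrix}0&R\\R^T&*\end{smallmatrix}\right)$, where $R$ is triangular with diagonal $\rho_1,\dots,\rho_j$. The inverse of this matrix has $1/\rho_i$ among its entries, so $1/|\rho_i|\le\|K_j^{-1}\|_2$. Rotations never decrease $|\rho_i|$. ∎

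Apart from the factor 2, this is the bound of [6, Lemma 1]. It concerns the divisors only and is not a full rounding-error analysis.

## 5. Optimality

### 5.1. Symmetric systems

Let $\mathbb S$ be the space of real symmetric matrices of order $m+1$, with the trace inner product, and let $d=\dim\mathbb S$. The input is

$$M=\begin{pmatrix}K&b\\b^T&*\end{pmatrix}\in\mathbb S .$$

An algorithm chooses $Q\in\mathbb S$, receives the measurement $\langle Q,M\rangle$, and repeats. Its choices, its stopping rule and its output may be arbitrary functions of the earlier answers.

**Theorem 4.** *Let $p\geq q\geq 0$ and $m=p+q\geq1$. Let $\Omega\subset\mathbb S$ be a nonempty open set on which $K$ has $p$ eigenvalues of one sign and $q$ of the other.*

*(a) Every algorithm that returns $K^{-1}b$ for all $M\in\Omega$ makes at least $N(p,q)$ measurements for some $M\in\Omega$.*

*(b) For a Borel measurable, possibly randomized, algorithm and almost every $M\in\Omega$, the probability of returning $K^{-1}b$ after fewer than $N(p,q)$ measurements is zero.*

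The proof differentiates the relations that a successful run must satisfy. The algorithm need not be continuous, so we use derivations of the field $\mathbb R$ in place of ordinary derivatives.

Discard measurements that are linear combinations of earlier ones. Suppose that the algorithm stops after $Q_1,\dots,Q_\nu$. Extend this list to a basis $Q_1,\dots,Q_d$ of $\mathbb S$ by a fixed rule. Put

$$a_i=\langle Q_i,M\rangle,\qquad \mathcal W_i=\operatorname{span}\{Q_1,\dots,Q_i\},\qquad \mathcal W=\mathcal W_\nu .$$

Let $F_i$ be the subfield of $\mathbb R$ generated by $a_1,\dots,a_{i-1}$, the entries of $Q_1,\dots,Q_i$, and, if $i>\nu$, the entries of the output. These fields are countable and increasing. Call $M$ *generic* if every $a_i$ is transcendental over $F_i$.

Generic inputs exist in $\Omega$. Indeed, given $a_1,\dots,a_{i-1}$, the field $F_i$ is determined, and the values of $a_i$ consistent with some $M\in\Omega$ form a nonempty open set. Only countably many of them are algebraic over $F_i$, so the answers can be chosen one at a time.

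For (b), fix the random seed, stop the algorithm after at most $N(p,q)-1$ measurements, and draw $M$ from the standard Gaussian distribution on $\mathbb S$. Conditionally on the earlier answers, $a_i$ has a density. Thus almost every $M$ is generic. By Fubini's theorem, both parts of Theorem 4 reduce to the following statement:

> If $M\in\Omega$ is generic and the output is $c=K^{-1}b$, then $\nu\ge N(p,q)$.

Fix such an $M$. A *derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ with $\partial(aa')=a\,\partial a'+a'\,\partial a$. We apply derivations entrywise to vectors and matrices. Real linear combinations of derivations are derivations. If $a$ is transcendental over a subfield $F$, then some derivation vanishes on $F$ and has $\partial a=1$ [9, Ch. VIII, §5].

**Lemma 2.** *Let $1\le i\le d$, and let $X\in\mathbb S$ be orthogonal to $\mathcal W_{i-1}$. There is a derivation $\partial$ that vanishes on $F_i$ and satisfies $\partial M=X$. It maps $\mathcal W_i$ into itself.*

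*Proof.* For $l=i,\dots,d$, choose $\partial_l$ vanishing on $F_l$ with $\partial_la_l=1$. For $j\le l$ we have $\langle Q_j,\partial_lM\rangle=\partial_la_j$, which is $0$ if $j<l$ and $1$ if $j=l$. Hence $\partial_iM,\dots,\partial_dM$ form a basis of the orthogonal complement of $\mathcal W_{i-1}$. A suitable linear combination $\partial$ of $\partial_i,\dots,\partial_d$ has $\partial M=X$ and vanishes on $F_i$. Finally, $\partial\sum_{j\le i}\lambda_jQ_j=\sum_{j\le i}(\partial\lambda_j)Q_j$. ∎

Identify $E=\mathbb R^m$ with the vectors of $\mathbb R^{m+1}$ whose last entry is zero. Put $z=(c,-1)$ and $u\odot v=(uv^T+vu^T)/2$, so that $\langle u\odot v,X\rangle=u^TXv$. The first $m$ entries of $Mz$ vanish. Applying any derivation $\partial$ to them gives

$$\partial z\in E,\qquad t^T(\partial M)z+t^TK\,\partial z=0\quad\text{for all }t\in E. \tag{6}$$

**Lemma 3.** *The space $\mathcal W$ has the following properties.*

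*(i) $z\odot E\subset\mathcal W$.*

*(ii) There are subspaces $0=T_0\subset T_1\subset\dots\subset T_m=E$, with $\dim T_j=j$, such that $t\odot v\in\mathcal W$ whenever $t\in T_j$ and $v\in T_{j-1}^\perp\subset E$.*

*(iii) If $t\in E$ is nonzero and isotropic and $t\odot t\in\mathcal W$, then there are $v,v'\in E$ with $t^TKv\ne0$ and $v\odot v+t\odot v'\in\mathcal W$.*

*Proof.* (i) This is clear if $\nu=d$. Otherwise, let $X$ be orthogonal to $\mathcal W$, and apply Lemma 2 with $i=\nu+1$. The entries of $z$ lie in $F_{\nu+1}$, so $\partial z=0$. By (6), $X$ is orthogonal to $z\odot E$. Since $X$ was arbitrary, (i) follows.

(ii) The map $t\mapsto z\odot t$ is injective. As $i$ goes from $0$ to $\nu$, the space $\{t\in E: z\odot t\in\mathcal W_i\}$ therefore grows by at most one dimension at each step. By (i), it grows from $0$ to $E$. Let $T_0,\dots,T_m$ be its distinct values. Fix $j$, and let $i$ be the step at which it passes from $T_{j-1}$ to $T_j$.

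Take $v\in T_{j-1}^\perp$. Consider the linear functional that vanishes on $\mathcal W_{i-1}$ and sends $z\odot t$ to $-t^TKv$ for $t\in E$. It is well defined, since the two prescriptions overlap only when $t\in T_{j-1}$. Extend it to $\mathbb S$, represent it by $X\in\mathbb S$, and let $\partial$ be given by Lemma 2. Then (6) yields $\partial z=v$.

For $t\in T_j$ we have $z\odot t\in\mathcal W_i$, and so

$$\partial(z\odot t)=v\odot t+z\odot\partial t\in\mathcal W_i .$$

The last term lies in $\mathcal W$ by (i). Hence $v\odot t\in\mathcal W$.

(iii) Let $i$ be the first index with $t\odot t\in\mathcal W_i$. Choose $X$ orthogonal to $\mathcal W_{i-1}$ with $t^TXt\neq0$, and let $\partial$ be given by Lemma 2. Put $v=\partial t$ and $v'=\partial v$. Differentiating $t^TMt=0$ gives $2t^TKv=-t^TXt\ne0$. Moreover,

$$2(v\odot v+t\odot v')=\partial\partial(t\odot t)\in\mathcal W_i .\qquad∎$$

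The next lemma is the classical normal form of a symmetric form relative to a flag.

**Lemma 4.** *There are a basis $t_1,\dots,t_m$ of $E$ with $T_j=\operatorname{span}\{t_1,\dots,t_j\}$ and an involution $\pi$ of $\{1,\dots,m\}$ such that $t_j^TKt_l\neq0$ exactly when $l=\pi(j)$.*

*Proof.* Start from any basis adapted to the $T_j$. Let $l$ be the least index with $t_1^TKt_l\neq0$, and set $\pi(1)=l$, $\pi(l)=1$. If $l>1$, add a multiple of $t_1$ to $t_l$ to make $t_l$ isotropic. Make each remaining $t_j$ $K$-orthogonal to $t_1$ and $t_l$ by subtracting multiples of these vectors. No multiple of $t_l$ is needed when $j<l$, so the flag is preserved. The form is nondegenerate on the span of the remaining vectors, and we continue there by induction. ∎

*Proof of Theorem 4.* Let $\mathbb S_E\subset\mathbb S$ be the span of the matrices $t_j\odot t_l$, and let $\mathcal W'=\mathcal W\cap\mathbb S_E$. Since $z\odot E$ meets $\mathbb S_E$ only in zero, Lemma 3(i) gives

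$$\nu\ \ge\ m+\dim\mathcal W'=\frac{m(m+3)}2-\operatorname{codim}\mathcal W', \tag{7}$$

where the codimension is taken in $\mathbb S_E$. We show that it is at most $q(p-1)$.

Call an index $j$ *opening*, *fixed* or *closing* according as $j<\pi(j)$, $j=\pi(j)$ or $j>\pi(j)$. Let $h$ be the number of opening indices. There are then $h$ closing and $m-2h$ fixed indices. The $t_j$ with $j$ opening span an isotropic subspace $\mathcal I$, so $h\le q$.

Let $P$ be the projection of $E$ onto the span of the $t_j$ with $j$ closing, along the other basis vectors. Define a linear map $\mathcal P$ on $\mathbb S_E$ by $\mathcal P(u\odot v)=Pu\odot Pv$. We bound the codimension of $\mathcal W'$ separately in the kernel and in the range of $\mathcal P$.

*The kernel.* It has as a basis the $t_j\odot t_l$ for which $j$ and $l$ are not both closing. We have $t_l\in T_{j-1}^\perp$ when $\pi(l)\geq j$. By Lemma 3(ii), therefore, $t_j\odot t_l\in\mathcal W'$ unless

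$$\pi(l)<j\quad\text{and}\quad\pi(j)<l. \tag{8}$$

Adding these inequalities shows that one of the two indices, say $j$, is closing. There are at most $h(m-2h)$ such pairs with $l$ fixed. If $l$ is opening, then (8) reads $\pi(j)<l<\pi(l)<j$. Two cycles of $\pi$ give at most one pair of this kind, so there are at most $\binom h2$ of them. Thus $\mathcal W'\cap\ker\mathcal P$ has codimension at most $h(m-2h)+\binom h2$ in $\ker\mathcal P$.

*The range.* It has dimension $\binom{h+1}2$. No pair of opening indices satisfies (8), so $t\odot t\in\mathcal W$ for every $t\in\mathcal I$. Apply Lemma 3(iii) to a nonzero $t\in\mathcal I$. Since $Pt=0$, we obtain a vector $v$ with

$$Pv\odot Pv\in\mathcal P(\mathcal W'),\qquad t^TK(Pv)=t^TKv\ne0 .$$

As $t$ varies, the vectors $Pv$ span the $h$-dimensional range of $P$. Otherwise, because $\dim\mathcal I=h$, some nonzero $t\in\mathcal I$ would be $K$-orthogonal to all of them, including its own. The squares of $h$ independent vectors are independent. Thus $\mathcal P(\mathcal W')$ has codimension at most $\binom{h+1}2-h=\binom h2$ in the range.

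Adding the two estimates gives $\operatorname{codim}\mathcal W'\le h(m-1-h)$. Finally, $h\le q\le p$ implies

$$q(p-1)-h(m-1-h)=(q-h)(p-1-h)\ge0 .$$

Together with (7), this gives $\nu\ge N(p,q)$. ∎

The saving requires adaptivity. If the measurements of a correct algorithm are fixed in advance, then $\mathcal W$ contains $z\odot E$ for an open set of solutions $c$. Its dimension is then at least $m(m+3)/2$, the cost of the Woodbury formula.

### 5.2. Shifted L-BFGS systems

Some condition on $G$ is needed, since for a scalar shift the free information of Section 2 already determines $K$ and $b$. The condition below holds, for example, for every irreducible tridiagonal shift and every diagonal shift with distinct entries.

**Theorem 5.** *Let $d=(k+1)(2k+1)$ and $n\ge2d$. Fix $\beta>0$ and a symmetric positive-definite $G$ with $\operatorname{rank}(G-\sigma I)\geq d$ for every real $\sigma$. Every vector method that solves (1) for all admissible pairs and all $r$ uses at least $k^2+4k$ inner products on some input.*

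*Proof.* Fix admissible pairs and a right-hand side that are together linearly independent. By the BFGS formula, the columns of $U$ span the same space as the pairs. Hence $V_0=[U\ \ r]$ has a positive-definite Gram matrix $\Gamma$, of order $2k+1$. We use as inputs the images of these data under orthogonal matrices $O$. This replaces $V_0$ by $OV_0$ and does not change the free information. Every $n\times(2k+1)$ matrix with Gram matrix $\Gamma$ arises in this way.

Choose $f_1,\dots,f_d\in\mathbb R^{2k+1}$ so that the matrices $f_lf_l^T$ form a basis of $\mathbb S$ and sum to $\Gamma$. Suitable linear images of the vectors $e_i$ and $e_i+e_j$, $i<j$, have these properties.

Order the eigenvalues of $G$, and pair the $l$th with the $(n-d+l)$th for $l=1,\dots,d$. The pairs are disjoint. The two members of each pair differ, since no eigenvalue has multiplicity above $n-d$. Let $\phi_l,\phi_l'$ be corresponding orthonormal eigenvectors, and let $\omega_l\ne\omega_l'$ be their eigenvalues for $C^{-1}$.

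For $\mu\in(0,1)^d$, take the input

$$V=\sum_{l=1}^d\big(\sqrt{\mu_l}\,\phi_l+\sqrt{1-\mu_l}\,\phi_l'\big)f_l^T .$$

Then $V^TV=\Gamma$, and the matrix that encodes the system in (3) is

$$M=\begin{pmatrix}J&0\\0&0\end{pmatrix}+V^TC^{-1}V
=\begin{pmatrix}J&0\\0&0\end{pmatrix}+\sum_{l=1}^d\big(\omega_l\mu_l+\omega_l'(1-\mu_l)\big)f_lf_l^T .$$

The map $\mu\mapsto M$ is a known affine bijection onto an open set $\Omega\subset\mathbb S$. By Lemma 1, $K$ is nonsingular and has a $k$-dimensional isotropic subspace. Its inertia is therefore $(k,k)$ throughout $\Omega$.

By induction on the operations, every stored vector has the form

$$\sum_{l=1}^d\big(\xi_l\sqrt{\mu_l}\,\phi_l+\xi_l'\sqrt{1-\mu_l}\,\phi_l'\big),$$

with coefficients $\xi_l,\xi'_l$ determined by the earlier answers. The inner product of two such vectors is a known affine function of $\mu$, so one measurement of $M$ simulates it.

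The solution is $x=-C^{-1}Vz$ with $z=(c,-1)$. Its coefficients are $\xi_l=-\omega_lf_l^Tz$, and these determine $c$ because the $f_l$ span $\mathbb R^{2k+1}$. Theorem 4 now gives at least $N(k,k)=k^2+4k$ inner products. ∎

The hard inputs are not pathological. The proof allows any positive-definite Gram matrix with $y_j^Ts_j>0$, and $G$ may be as well conditioned as we like.

## 6. Starting from the pairs

Suppose now that the method receives only $\beta$, $G$, the pairs and $r$, with neither $U$ nor any free inner products. The method of [6] then uses $3k^2+O(k)$ inner products. For $G=\sigma I$, forming the Gram matrix uses $2k^2+O(k)$.

Let $S$ and $Y$ contain the pairs. Let $L$ and $D$ be the strictly lower triangular and diagonal parts of $S^TY$. The compact representation [4] states that

$$B_k=\beta I-\Psi\Lambda^{-1}\Psi^T,\qquad \Psi=[\beta S\ \ Y],\qquad \Lambda=\begin{pmatrix}\beta S^TS&L\\L^T&-D\end{pmatrix},$$

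and that $\Lambda$ is nonsingular. In this section we therefore put

$$K=\Psi^TC^{-1}\Psi-\Lambda,\qquad b=\Psi^TC^{-1}r,$$

so that $x=C^{-1}(r-\Psi c)$ with $Kc=b$.

Write coefficient vectors as $v=(v^s,v^y)$. Let $E_j$ consist of those with both parts supported on $\{1,\dots,j\}$. The restriction of $K$ to $E_j$ is nonsingular, by the determinant lemma. It is positive definite where $v^s=0$ and negative semidefinite where $v^y=0$. Its inertia is thus $(j,j)$, as before.

When $G=0$, the vectors $(e_i,0)$ are already isotropic and mutually $K$-orthogonal. With $t_i=(e_{k+1-i},0)$ and $w_i=(0,e_{k+1-i})$, Algorithm 3.2 is then Nocedal's two-loop recursion. With a shift, an isotropic subspace must first be found.

**Theorem 6.** *Starting from the pairs, $\frac43k^2+O(k)$ inner products suffice for every $G$. At least $k^2+4k$ are needed for the shifts of Theorem 5, and also for every fixed $G=\sigma I$ with $\sigma>0$ and $n\ge 2k+1$.*

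*Proof.* For the lower bound, only the scalar case needs proof. Put $\omega=1/(\beta+\sigma)$. The entries of the three blocks of $K$ are

$$-\omega\beta\sigma\,s_i^Ts_j,\qquad 
\begin{cases}\ \ \omega\beta\,s_i^Ty_j,&i\le j,\\-\omega\sigma\,s_i^Ty_j,&i>j,\end{cases}\qquad 
\omega\,y_i^Ty_j+D_{ij}.$$

Take $r^TC^{-1}r$ as the corner entry of $M$. Then $M$ is an invertible linear function of the Gram matrix of $[S\ Y\ r]$, which ranges over the open set of positive-definite matrices with $y_j^Ts_j>0$. Stored vectors are known combinations of these $2k+1$ vectors. Hence inner products are measurements of $M$, and the output determines $c$. Theorem 4 applies.

For the upper bound, first compute $D$. A value $u^TKv$ then costs one inner product in each of the following cases.

(A) If $u=(e_j,0)$, then
$$u^TKv=s_j^T\Big(\beta C^{-1}\Psi v-\beta Sv^s-\sum_{l<j}v_l^yy_l\Big).$$

(B) Suppose that $u\in E_j$ and $v_i^s=0$ for $i\le j$. If either $u^s=0$, or $v_i^y=0$ for $i\le j$, then
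$$u^TKv=(\Psi u)^T(C^{-1}\Psi v-Sv^s)+(u^y)^TDv^y .$$

We construct vectors $t_j=(e_j,t_j^y)$ and $w_j=(0,w_j^y)$ in $E_j$ that satisfy (5). Let $T_j=\operatorname{span}\{t_1,\dots,t_j\}$, and suppose that $T_{j-1}$ and $T_{j-1}^\perp$ are known.

The vectors of $T_{j-1}^\perp\cap E_j$ with $v^s_i=0$ for $i<j$ form a plane complementary to $T_{j-1}$ in that space. As in Lemma 1, $K$ is nondegenerate and indefinite on this plane. The plane contains a nonzero $w_j$ with $w_j^s=0$. Nonzero isotropic vectors have $v^s\ne0$, so it also contains an isotropic $t_j$ with $t_j^s=e_j$. By (A) and (B), finding $t_j$ and $\rho_j\neq0$ takes $O(1)$ inner products.

To obtain $T_j^\perp$, it is enough to evaluate $t_j^TKv$ on a basis of

$$X_j=\{v\in T_{j-1}^\perp: v_i^s=0\text{ for }i\le j\},$$

because $T_{j-1}^\perp=T_j\oplus X_j$. This space has dimension $2(k-j)+1$. Splitting $t_j$ into its two parts, each evaluation costs two inner products by (A) and (B). On the subspace where $v^y_i=0$ for $i\le j$, whose codimension is at most $j$, it costs one by (B). The total is at most

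$$\sum_{j=1}^k\Big(2(k-j)+1+\min\{j,\,2(k-j)+1\}\Big)+O(k)=\tfrac43k^2+O(k).$$

In the first loop of Algorithm 3.2 we have $c^s=0$. At step $i$ of the second loop, $c^s$ is supported on indices above $i$. By (A) and (B), each step therefore costs $O(1)$ inner products. ∎

We do not know the best constant between $1$ and $4/3$ in this setting. The gap disappears if one counts the scalars that are summed across processors, so that a sum of inner products counts once. Every measurement of this $(K,b)$ is such a sum, so Theorem 2 gives $k^2+4k$. The lower bounds are unchanged, because a sum of measurements is a measurement.

## 7. Conclusion

Given the rank-one terms of an L-BFGS matrix, solving a shifted system takes exactly $k^2+4k$ inner products. To leading order, this is half the number used by earlier direct methods. The saving comes from the balanced inertia of the capacitance matrix, and formula (2) shows that a definite low-rank update offers no such saving. The recursion applies to any quasi-Newton method whose updates each add one and subtract one positive-semidefinite rank-one term while keeping the shifted matrix positive definite.

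These results concern exact solutions and inner product counts. Compared with forming $K$ in full, the recursion trades inner products for vector updates and requires sequential rounds. We have made no timing experiments and do not claim a gain in running time. Remaining questions include a full rounding-error analysis, the best count for a given number of rounds, and the constant in Theorem 6.
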